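# Forbidden Scaling Laws for the Coding Cost of Hidden Markov Predictive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a process to within distortion $d$ requires features of a certain minimal coding cost. For finite hidden Markov models two behaviors are familiar: the cost stays bounded, or it grows as $\log(1/d)$. We ask what can lie between. For stationary irreducible finite models we show that, up to constant factors, no other law built from powers, exponentials, and logarithms occurs. This excludes $\log\log(1/d)$, $\sqrt{\log(1/d)}$, and $\log(1/d)/\log\log(1/d)$. If the transition probabilities are algebraic or Lebesgue-typical, nothing intermediate occurs at all: either the statistical complexity is finite or the information dimension is positive. For exceptional real parameters this dichotomy fails. We give three-state models with infinite statistical complexity and zero information dimension, whose cost has order $\log(1/d)/\log^*(1/d)$ or diverges as slowly as one likes.

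---

The memory needed to predict a hidden Markov process is usually reported in one of two ways. When the causal states have finite entropy, one reports that entropy, the statistical complexity $C_\mu$. Otherwise one reports their information dimension. Marzen and Crutchfield [1] gave the second number an operational meaning: coarse-grained mixed states reach predictive distortion $d$ at a coding cost of about $\dim_1\log(1/d)$ or less. This supported an earlier proposal [2] to use the dimension when $C_\mu$ diverges, since developed as the statistical complexity dimension [3].

Do the two measures cover every case? A cost that diverged as $\log\log(1/d)$ or $\sqrt{\log(1/d)}$ would give $C_\mu=\infty$ and $\dim_1=0$, and neither number would describe it. Which such laws can a finite model produce?

Existing results do not reach this regime. The dimension of Blackwell's mixed-state measure [4] has been estimated for particular families [3, 5]. Feng and Meng [6] recently proved a small-ball estimate that gives positive dimension for nondegenerate, strictly positive two-state models. The dimension theory of random matrix products [7, 8] assumes invertible matrices with finite Lyapunov exponents. Hidden Markov models, though, often have singular matrices.

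Here, we treat finite irreducible models with arbitrary real parameters. Intermediate costs exist, but they require an arithmetic accident, and they never follow an elementary formula.

***Background*** A *finite HMM* has a finite state set $\mathcal G$, a finite alphabet, and matrices $T^x_{gg'}=\Pr(X_k=x,G_{k+1}=g'\mid G_k=g)$ whose sum is irreducible. The process is stationary. We assume neither minimality nor positivity. For a word $w=x_1\cdots x_L$, write $T^w=T^{x_1}\cdots T^{x_L}$ and $|w|=L$. The word is *allowed* if $T^w\ne0$.

The mixed state is the row vector $Y_k=\Pr(G_k=\cdot\mid X_{:k})$. Two mixed states predict the same future exactly when their difference lies in the invariant subspace $U_0=\{v:vT^w\mathbf 1=0\text{ for all }w\}$. So the *causal state* $S_k$ is the image of $Y_k$ in $U=\mathbb R^{\mathcal G}/U_0$. It lies in the image $\Delta$ of the simplex and is updated by
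$$s\cdot w=\frac{sT^w}{sT^w\mathbf 1}.$$
The statistical complexity is $C_\mu=H[S_0]$, taken to be infinite if $S_0$ is not discrete.

Fix Euclidean coordinates on $U$. Let $Q_t(s)$ be the grid cube of side $e^{-t}$ containing $s$, and put $H_t=H[Q_t(S_0)]$. We call the information dimension *positive* if $\liminf H_t/t>0$ and *zero* if $H_t/t\to0$.

A *feature* $R$ is a discrete, possibly randomized, function of the past. As in Ref. [1], its distortion is $d(R)=I[X_{:0};X_{0:}\mid R]$. We study the optimal coding cost at precision $t=\log(1/d)$:
$$\mathcal C(t)=\inf\{H[R]:d(R)\le e^{-t}\}.$$
It is nondecreasing, at most $C_\mu$, and $O(t)$. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants for large $t$.

***Results*** A *logarithmico-exponential function* [9] is a real function of large $t$ built from $t$ and real constants by finitely many algebraic operations, exponentials, and logarithms. Write $\log_j$ for the $j$-fold iterated logarithm.

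**Theorem 1.** *Suppose a finite HMM has $\mathcal C(t)\asymp\phi(t)$ with $\phi$ logarithmico-exponential. Then $\phi$ is bounded or $\phi(t)\asymp t$. Moreover, no finite HMM has $\mathcal C(t)=t^{\alpha+o(1)}$ with $0<\alpha<1$.*

In particular, $\log_jt$ and $t/\log_jt$ are impossible for every $j\ge1$.

***Plateaus and Ramps*** Theorem 1 follows from a description of the cost that needs no regularity assumption.

**Theorem 2.** *For each finite HMM there is a constant $K$ such that, for all large $h$, the set $\{t:h\le\mathcal C(t)\le e^h\}$ is a union of at most $K$ intervals, each of one of three kinds:*

- *a* plateau*, on which $\mathcal C(t)$ varies by a factor at most $K$;*
- *a* ramp*, on which $\mathcal C(t)/t$ varies by a factor at most $K$;*
- *a* corner*, on which $t$ varies by a factor at most $h^K$.*

So a plot of $\log\mathcal C$ against $\log t$ is close to a staircase with slopes $0$ and $1$. It has a bounded number of steps while the cost grows from $h$ to $e^h$.

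The proof has three parts. First, a divergent cost is comparable to a waiting time: the mean length of past needed to contract the causal states to a region of size about $e^{-t}$ (Supplementary Materials Apps. A–C). Second, this waiting time is governed by words whose length is only its logarithm. Third, the contraction factors of such words are values of small integer polynomials at one fixed point, and these values occupy only a bounded number of scales. App. D proves the last two steps and both theorems.

***Finite Complexity or Positive Dimension*** Let $\operatorname{pdet}T^w$ be the product of the nonzero eigenvalues of $T^w$, equal to $1$ if there are none. Call a model *Diophantine* if, for some $a$ and all nonempty words $w$,
$$|\operatorname{pdet}T^w|\ge\exp(-a|w|^a).\tag{1}$$

**Theorem 3.** *For every finite HMM, either $C_\mu<\infty$, or the law of $S_0$ has no atoms and $\mathcal C(t)\to\infty$. In the second case a Diophantine model has $\mathcal C(t)\asymp t$ and positive information dimension. The following are Diophantine:*

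1. *every model with algebraic transition probabilities;*
2. *Lebesgue-almost every model on a given labeled transition graph;*
3. *every model with two hidden states.*

App. C gives the proof. For these models the two complexity measures are exhaustive.

***Processes in Between*** Three states suffice to escape both measures. Put $\vartheta_g=2\pi g/3$ for $g=0,1,2$. Use the alphabet $\{\mathsf a,\mathsf b,+,-\}$ and two angles $\alpha,\beta$:
$$
\begin{aligned}
T^{\mathsf a}_{gg'}&=\tfrac1{12}\left[1+\tfrac12\cos(\vartheta_g-\vartheta_{g'}+\alpha)\right],\\
T^{\mathsf b}_{gg'}&=\tfrac1{12}\left[1+\tfrac12\cos(\vartheta_g-\vartheta_{g'}+\beta)\right],\\
T^{\pm}_{gg'}&=\tfrac1{12}\left[1\pm\tfrac14(\cos\vartheta_g+\cos\vartheta_{g'})\right].
\end{aligned}\tag{2}
$$
Every entry is at least $1/24$. Let $\log^*t$ be the number of logarithms needed to bring $t$ below $1$.

**Theorem 4.** *Family (2) contains models with $C_\mu=\infty$ and zero information dimension of each of these kinds:*

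*(a) a model with $\mathcal C(t)\asymp t/\log^*t$;*

*(b) for any nondecreasing $\phi\to\infty$, a model with $\mathcal C(t)\to\infty$ and $\mathcal C(t)\le\phi(t)$ for all large $t$.*

Part (a) shows that Theorem 1 is close to sharp. No fixed iterated logarithm can divide the linear law, but $\log^*$ can.

The letters $\mathsf a$ and $\mathsf b$ rotate the simplex, and the signs project it onto a line. For Liouville angles, certain rare runs turn that line almost exactly into the direction that the next sign erases. Such a run nearly resets the observer, though no word does so exactly. App. E gives the details.

Two ingredients of this construction are known. Singular random matrix products can have Lyapunov exponent $-\infty$ [10], and large exponents with bounded entropy force small dimension [11]. The alternation between two angles in part (b) follows the idea of Khintchine's singular pairs [12].

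***Conclusion*** For algebraic or typical parameters, a finite irreducible HMM has finite statistical complexity or positive information dimension. For arbitrary real parameters this can fail, and three is the least number of hidden states for which it does. Even then, the cost consists of plateaus, ramps, and short corners. A process whose optimal cost has order $\log\log(1/d)$, or a fractional power of $\log(1/d)$, therefore has no finite irreducible generator.

Our estimates hold up to model-dependent constants, and they concern coding cost only. We have not classified the growth of the number of features, the other resource studied in Ref. [1].

---

# Supplementary Materials

Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. Matrices act on row vectors, and logarithms are natural.

## Appendix A: Coding cost and coarse-grained entropy

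The upper bound below is a form of the coarse-graining bound of Ref. [1]. The lower bound is a standard rate-distortion comparison; cf. Ref. [13].

**Lemma 1.** $H_{t/2}-C\le\mathcal C(t)\le H_t+C$.

*Proof.* A random vector $Z\in\mathbb Z^D$ has $H[Z]\le C+C\,\mathbb E\log(1+|Z|)$, by Gibbs' inequality against weights proportional to $(1+|z|)^{-D-1}$. Apply this to the offset between two grid cubes. For any discrete variable $R$ and any $U$-valued function $\hat S$ of $R$,
$$H_t\le H[R]+C+C\,\mathbb E\log\left(1+e^t\|S_0-\hat S\|\right).\tag{A1}$$

Let $P_s$ be the law of the future from $s\in\Delta$. The map $s\mapsto P_s$ extends linearly and injectively to $U$, so total variation defines a norm on $U$. For a feature $R$, put $\hat S=\mathbb E[S_0\mid R]$. Then $d(R)=\mathbb E\,D_{\rm KL}(P_{S_0}\|P_{\hat S})$, and Pinsker's inequality gives $\mathbb E\|S_0-\hat S\|^2\le C\,d(R)$. Equation (A1) at precision $t/2$ now gives the lower bound.

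For the upper bound, let $y(s)$ be a probability vector with image $s$. Suppose that, given $R$, each coordinate of $y=y(S_0)$ lies in an interval of length $\epsilon$. A nonnegative variable confined to such an interval has variance at most $\epsilon$ times its mean. Data processing and $D_{\rm KL}\le\chi^2$ give
$$d(R)\le\mathbb E\sum_g\frac{\operatorname{Var}(y_g\mid R)}{\mathbb E[y_g\mid R]}\le|\mathcal G|\,\epsilon,\tag{A2}$$
where $0/0=0$. We can make $y(\cdot)$ Lipschitz by triangulating the polytope $\Delta$, lifting the vertices, and extending affinely. Taking $R=Q_{t+C}(S_0)$ then gives $\mathcal C(t)\le H_{t+C}\le H_t+C'$. ∎

## Appendix B: Renewal structure of the causal states

This appendix replaces finitely many singular matrices by an i.i.d. sequence of invertible ones.

**Lemma 2.** *There are a subspace $V\subset U$, a hidden state $g_*$, and a parsing $X_{:0}=\cdots w_2w_1w_0$, which may depend on the hidden path, with these properties.*

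*(a) The blocks $w_j$ are independent, start in state $g_*$, and have lengths with exponential tails. The blocks $w_1,w_2,\ldots$ are nonempty and identically distributed. The block $w_0$ is empty with positive probability.*

*(b) For $j\ge1$, $T^{w_j}$ restricts to an automorphism of $V$. Also, $T^{w_0}$ is injective on $V$.*

*(c) The mixed and causal states $Y^{(j)},S^{(j)}$ at the start of $w_j$ are fixed functions of $(w_{j+1},w_{j+2},\ldots)$. The law $\nu$ of $S^{(j)}$ is carried by $V$ and gives zero mass to its proper subspaces. Moreover, $\mathbb E[1/Y^{(j)}_{g_*}]<\infty$.*

*Proof.* Choose a nonempty allowed word $u$ for which $T^u$ has least rank on $U$, and put $W=UT^u$. By minimality, $T^w$ is injective on $W$ whenever $uw$ is allowed.

Fix a labeled path of positive probability that emits $u$, and let $g_*$ be its last state. Call a time *marked* if this path has just been completed. The stretches between marks are i.i.d. with exponential tails, being excursions of a finite irreducible Markov chain. If such a stretch emits $w$, then $uw$ is allowed and ends in $u$. Hence $B_w=T^w|_W$ is an automorphism of $W$.

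Let $\nu_0$ be the law of $S_0$ given that time $0$ is marked. It is carried by $W$. For every subspace $V'\subset W$,
$$\nu_0(V')=\mathbb E\,\nu_0(V'B_w^{-1}).$$
We use Furstenberg's maximal-mass argument [14]. Among subspaces of positive mass, consider those of least dimension. Distinct ones meet in null sets, so their largest mass is attained, by a finite family $\mathcal V$. The displayed identity forces every $B_w$ to permute $\mathcal V$.

Fix $V\in\mathcal V$. Call $k$ a *renewal* if it is marked and $S_k\in V$. This event has positive probability, depends only on the path up to $k$, and forces $G_k=g_*$. By ergodicity, renewals occur infinitely often in both time directions.

At a renewal, $S_k$ almost surely lies in no other member of $\mathcal V$. So the next renewal is the first mark at which the accumulated permutation fixes $V$, and it depends only on the path after $k$. The number of marks needed is a return time for a random walk on a finite group. It has exponential tails, and hence so does the elapsed time.

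Cut the past at the renewals. Prescribing $w_0,\ldots,w_j$ amounts to requiring a renewal at a specified time, followed by one event for each successive block. By the Markov property the probability factorizes. This gives (a), and (b) follows from the construction.

The states in (c) are functions of the earlier symbols. Conditioning on $w_0$ being empty shows that $\nu=\nu_0(\,\cdot\mid V)$, which vanishes on proper subspaces of $V$. The same conditioning gives
$$\Pr(w_0\text{ empty})\;\mathbb E\big[1/Y^{(0)}_{g_*}\big]\le\mathbb E\big[\mathbf 1\{G_0=g_*\}/(Y_0)_{g_*}\big]\le1.\qquad∎$$

If $\dim V=1$, then $V\cap\Delta$ is one point and $S_0$ is a function of $w_0$. So $C_\mu\le H[w_0]<\infty$. If $\dim V\ge2$, then $\nu$ has no atoms, and by (b) neither does the law of $S_0$.

## Appendix C: Coding cost as a waiting time

Assume $\dim V\ge2$. For a concatenation $w$ of blocks with index $j\ge1$, define
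$$M_w=e^{-\kappa|w|}\wedge^2(T^w|_V),\qquad\ell(w)=-\log\|M_w\|.$$
Here $\kappa>0$ is fixed so large that $\ell(w)\ge|w|$. We call $\ell(w)$ the *depth* of $w$. It is finite and superadditive: $\ell(ww')\ge\ell(w)+\ell(w')$. For $t>0$ put
$$N(t)=\min\{j:\ell(w_j\cdots w_1)\ge t\},\qquad\tau(t)=\mathbb E\,N(t).$$
The function $\tau$ is nondecreasing, tends to infinity, and is at most $t+1$. Restarting at $N(t)$ shows that it is subadditive. Hence $\tau(at+b)\asymp\tau(t)$ for fixed $a>0$ and $b$.

**Lemma 3.** *If $\dim V\ge2$, then $\mathcal C(t)\asymp H_t\asymp\tau(t)$.*

*Proof.* By Lemma 1 it suffices to prove $H_t\asymp\tau(t)$. For $y,z\in\Delta$ we have $y\wedge z=y\wedge(z-y)$, and contracting $y\wedge z$ with $\mathbf 1$ gives $z-y$. So $\|y-z\|$ and $\|y\wedge z\|$ are comparable. Therefore, uniformly,
$$\|y\cdot w-z\cdot w\|\asymp\frac{\|(y\wedge z)(\wedge^2T^w)\|}{(yT^w\mathbf 1)(zT^w\mathbf 1)}.\tag{C1}$$

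*Upper bound.* Let $N=N(t)$, $R=(w_0,\ldots,w_N)$, and $w=w_N\cdots w_0$. Wald's identity gives
$$H[R]=H[w_0]+\tau(t)H[w_1],\qquad\mathbb E|w|=\mathbb E|w_0|+\tau(t)\,\mathbb E|w_1|.$$
Fix $s_*\in V\cap\Delta$ that is the image of a probability vector with positive $g_*$ coordinate. Put $\hat S=s_*\cdot w$, and recall that $S_0=S^{(N)}\cdot w$.

The word $w$ can be emitted from $g_*$. So in Eq. (C1), with $y=S^{(N)}$ and $z=s_*$, the denominator is at least $c\,Y^{(N)}_{g_*}p^{2|w|}$, where $p$ is the least positive transition probability. The numerator is at most $Ce^{-t+C|w|}$. Since $N$ is a stopping time, $Y^{(N)}$ has the law of $Y^{(0)}$. Equation (A1) and Lemma 2(c) give $H_t\le C\tau(t)$.

*Lower bound.* For a unit bivector $\omega\in\wedge^2V$, write $[y,z]_\omega=|\langle y\wedge z,\omega\rangle|$. Since $\nu$ vanishes on proper subspaces, $[y,z]_\omega>0$ for $\nu\otimes\nu$-almost all pairs. By compactness of the unit sphere there is $\eta>0$ with
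$$\nu\otimes\nu\{[y,z]_\omega\le3\eta\}\le1/10\quad\text{for every }\omega.\tag{C2}$$

Write $S=S^{(j)}$ and $\check S=\mathbb E[S\mid w_{j+1},\ldots,w_{j+m}]$. By martingale convergence we can fix $m$ so that, with probability at least $9/10$,
$$\big|[S,z]_\omega-[\check S,z]_\omega\big|\le\eta\quad\text{for all }\omega\text{ and all }z\in V\cap\Delta.\tag{C3}$$

Let $Q=Q_{t+t_0}(S^{(0)})$, with $t_0$ a constant chosen below. Condition on values of $w_1,\ldots,w_j$ such that $v=w_j\cdots w_1$ has $\ell(v)<t$. Choose $\omega$ to be a top singular direction of $M_v$, so that $\|\xi M_v\|\ge e^{-t}|\langle\xi,\omega\rangle|$ for all $\xi$. The denominator in Eq. (C1) is at most $1$. Hence, for $t_0$ large enough, $[y,z]_\omega\le\eta$ whenever $y\cdot v$ and $z\cdot v$ share a cube of side $e^{-t-t_0}$.

Draw $S'$ from the conditional law of $S$ given $Q$, using fresh randomness. Then $S'$ has law $\nu$, and $[S,S']_\omega\le\eta$. By Eq. (C3), the event $[\check S,S']_\omega\le2\eta$ has probability at least $9/10$. Under the product of the two marginal laws, Eqs. (C2) and (C3) bound its probability by $2/10$. Data processing and Pinsker's inequality give, under our conditioning,
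$$I[w_{j+1},\ldots,w_{j+m};Q]\ge I[\check S;S']\ge2(7/10)^2>1/2.$$

Sum over $j=0,m,2m,\ldots$ by the chain rule:
$$H[Q]\ge\frac12\sum_{i\ge0}\Pr(N(t)>im)\ge\frac{\tau(t)}{2m}.$$
Finally, $H_{t+t_0}\ge\Pr(w_0\text{ empty})\,H[Q]$. ∎

**Proof of Theorem 3.** The first assertion follows from App. B and Lemma 3.

Now assume Eq. (1) and $\dim V\ge2$. The eigenvalues of $A=T^w|_V$ are among the nonzero eigenvalues of $T^w$, with multiplicity, and all of those have modulus at most $1$. So
$$\|\wedge^2A\|\ge|\det A|^{2/\dim V}\ge|\det A|\ge|\operatorname{pdet}T^w|.$$
Determinants multiply, so we may apply Eq. (1) block by block:
$$\ell(w_j\cdots w_1)\le\sum_{i=1}^j\big(\kappa|w_i|+a|w_i|^a\big).$$
The summands have finite mean. Wald's identity gives $t\le C\tau(t)$, and Lemma 3 gives $\mathcal C(t)\asymp H_t\asymp t$.

It remains to check Eq. (1) in the three cases. Up to sign, $\operatorname{pdet}T^w$ is a nonzero coefficient of the characteristic polynomial of $T^w$. Each coefficient is an integer polynomial in the transition probabilities, of degree at most $D=|\mathcal G||w|$, whose coefficients have absolute sum at most $e^{C|w|}$.

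1. Suppose the probabilities are algebraic. Multiplying by the $D$th power of a common denominator gives a nonzero algebraic integer in a fixed number field. Its conjugates have modulus at most $e^{C|w|}$ and its norm has modulus at least $1$. So $|\operatorname{pdet}T^w|\ge e^{-C|w|}$.

2. Eliminate one probability per state, leaving $r$ free parameters in $[0,1]^r$. For $\delta<1$, a nonzero integer polynomial of degree at most $D$ has modulus at least $\delta^{rD}$ outside a set of measure $2rD\delta$. This follows by induction on $r$: control the leading coefficient in the last variable, and keep that variable at distance $\delta$ from the roots. Take $\delta=e^{-|w|^2}$ and apply the Borel–Cantelli lemma over all words and coefficients. Finitely many exceptions are absorbed into $a$.

3. With two states, $\operatorname{pdet}T^w$ is $1$, a product of $|w|$ nonzero determinants, or a positive trace. A positive trace is at least $p^{|w|}$. ∎

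## Appendix D: Plateaus and ramps

If $\dim V=1$, the cost is bounded and both theorems are immediate. So assume $\dim V\ge2$.

### 1. Reduction to strongly irreducible factors

We may merge consecutive blocks into i.i.d. groups, using any stopping rule with exponential tails. If a group has $\bar m$ blocks on average, the new waiting time satisfies $\tau'\le\tau\le\bar m\tau'$, by monotonicity of depth and Wald's identity. We merge twice below and keep the same notation.

The Zariski closure $\Gamma$ of the semigroup generated by the values of $M_{w_1}$ is a subgroup of $GL(\wedge^2V)$ [15]. Its identity component $\Gamma^\circ$ is normal and of finite index. Merge blocks at the returns of their product to $\Gamma^\circ$. The new semigroup is the intersection of the old one with $\Gamma^\circ$, so it is Zariski dense in $\Gamma^\circ$.

Choose an orthonormal basis adapted to a composition series of $\wedge^2V$ under $\Gamma^\circ$. Then $M_w$ is block triangular, with diagonal factors $M^{(1)}_w,\ldots,M^{(q)}_w$. Since $\Gamma^\circ$ is connected, each factor and its transpose are *strongly irreducible*: they preserve no finite union of proper nonzero subspaces.

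Define $\ell_i$ and $\tau_i$ from $M^{(i)}$ just as $\ell$ and $\tau$ were defined from $M$. Then
$$\tau(t)\asymp\max_i\tau_i(t).\tag{D1}$$
Indeed, $\ell_i\ge\ell$ gives $\tau_i\le\tau$. Conversely, run the $q$ waiting times one after another. This produces a word all of whose diagonal factors have norm at most $e^{-t}$. Take $q$ such words in succession, and split each matrix into its diagonal and strictly triangular parts. The latter have norm at most $2$ and their product vanishes. So the whole product has norm at most $3^qe^{-t}$, and $\tau(t-q\log3)\le q\sum_i\tau_i(t)$.

### 2. Short words determine the waiting time

The idea of cutting a random product at well-aligned factors comes from the pivot method of Gouëzel [16] and Péneau [17]. We need only a simple version, which we derive from the following classical result. It requires no moment assumption.

**Theorem** (Guivarc'h–Raugi; Ref. [18], Part A, Theorem III.3.1). *Let $M_1,M_2,\ldots$ be i.i.d. invertible real matrices whose support generates a strongly irreducible semigroup $\Sigma$. Let $\rho$ be the least rank in the closure of $\{A/\|A\|:A\in\Sigma\}$. Almost surely, all limit points of $M_1\cdots M_m/\|M_1\cdots M_m\|$ have rank $\rho$ and the same column space $F$. For each $x\ne0$, $\Pr(x\perp F)=0$.*

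Fix one factor $i$, and write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. By the definition of $\rho$, there is $c_0>0$ with $\sigma_\rho(A)\ge c_0\|A\|$ on $\Sigma\cup\{I\}$.

We claim there is $\epsilon\in(0,1)$ with the following property. For any $\epsilon'>0$, all large $m$, and all fixed matrices $A$ and $B$, the product $M$ of $m$ random factors satisfies each of
$$\|AM\|\ge\epsilon\|A\|\|M\|,\qquad\|MB\|\ge\epsilon\|M\|\|B\|,\qquad\sigma_{\rho+1}(M)\le\epsilon'\|M\|\tag{D2}$$
with probability at least $9/10$.

The third inequality holds because limit points have rank $\rho$. For the first, compactness gives $\epsilon_0>0$ such that each unit vector $x$ has projection on $F$ of length at least $\epsilon_0$, with probability at least $19/20$. On that event, $\|x\Pi\|\ge c_0\epsilon_0$ for every limit point $\Pi$. The distance from $M/\|M\|$ to the set of limit points tends to zero almost surely. Now choose $x$ so that $\|AM\|\ge\|A\|\|xM\|$. The second inequality follows by transposition.

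Put $\gamma=(c_0\epsilon)^\rho$ and $\epsilon'=\gamma^2/8$. If $A,B\in\Sigma\cup\{I\}$ and all of Eq. (D2) holds, then
$$\|AMB\|\ge c\,\|A\|\|M\|\|B\|.\tag{D3}$$
To see this, normalize the three matrices to have norm $1$, and let a tilde denote $\wedge^\rho$. Then $\|\tilde A\tilde M\|$ and $\|\tilde M\tilde B\|$ are at least $\gamma$. Also, $\tilde M$ is within $\epsilon'$ of a rank-one matrix $M_0$ of norm at most $1$. Rank one gives $\|\tilde AM_0\tilde B\|\,\|M_0\|=\|\tilde AM_0\|\,\|M_0\tilde B\|$. Hence
$$\|AMB\|^\rho\ge\|\tilde A\tilde M\tilde B\|\ge(\gamma-\epsilon')^2-\epsilon'\ge\gamma^2/8.$$

Now merge blocks into groups of $m$, with one $m$ serving all $q$ factors. Then Eq. (D2) applies to a single block.

**Lemma 4.** *Let $Z_i=\ell_i(w_{2n}\cdots w_1)$ and $f_i(t)=\mathbb E\min(1,Z_i/t)$. If $\tau_i(t)\le e^{n/10}/36$, then*
$$c\,\frac n{f_i(t)}\le\tau_i(t)+n\le5\,\frac n{f_i(t)},$$
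*with $c$ independent of $n$ and $t$.*

*Proof.* Write $M_j=M^{(i)}_{w_j}$, and write $\ell_i(J)$ for the depth of the blocks indexed by an interval $J$.

Disjoint windows of $2n$ blocks give i.i.d. copies of $\min(1,Z_i/t)$. Their sum is below $2$ when it first reaches $1$, so by Wald's identity this takes at most $2/f_i$ windows on average. By then the total depth is at least $t$. Hence $\tau_i\le4n/f_i$, which gives the upper bound.

For the lower bound, let $L=\lceil2\tau_i(t)\rceil$. For $n\le k\le L$, call $j\in(k-n,k]$ a *cut for $k$* if Eq. (D2) holds with
$$A=M_k\cdots M_{j+1},\qquad M=M_j,\qquad B=M_{j-1}\cdots M_1.$$
Reveal the matrices in decreasing order for the first inequality, and in increasing order for the other two. In each case a failure has conditional probability at most $1/10$. By the Azuma–Hoeffding inequality, a given inequality fails at $n/3$ or more of the $n$ indices with probability at most $e^{-n/10}$. So every $k$ has a cut, except with probability $3Le^{-n/10}\le1/4$.

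At a cut, Eq. (D3) and superadditivity give
$$\ell_i([1,k])\le\ell_i([1,j-1])+\ell_i([j,k])+C.$$
Iterate from $k=L$ until fewer than $n$ indices remain. This partitions $[1,L]$ into intervals of length at most $n$. Each has depth at least $1$, which absorbs its additive constant. The intervals that start in $(sn,(s+1)n]$ lie in $J_s=(sn,(s+2)n]$. By superadditivity,
$$\ell_i([1,L])\le C\sum_{0\le s\le L/n}\ell_i(J_s).$$

By Markov's inequality, the left side is at least $t$ with probability at least $1/2$. So $\sum_s\min(1,\ell_i(J_s)/t)\ge c$ with probability at least $1/4$. Taking expectations gives $(L/n+1)f_i\ge c/4$. ∎

### 3. Polynomial values occupy few scales

The next lemma is a pigeonhole argument in the style of Siegel's lemma. It is a quantitative analogue of the bound on the rank of a valuation by transcendence degree [19].

**Lemma 5.** *Fix $\theta\in\mathbb R^r$. Consider the integer polynomials $P$ of degree at most $n$, with absolute coefficient sum at most $e^n$, for which $0<|P(\theta)|\le1/e$. For large $n$, the numbers $\log(1/|P(\theta)|)$ are covered by $r+1$ intervals of the form $[x,n^{r+3}x]$.*

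*Proof.* Otherwise, greedy selection gives $P_1,\ldots,P_{r+2}$ whose values $x_j=\log(1/|P_j(\theta)|)$ satisfy $x_1\ge1$ and $x_{j+1}>n^{r+3}x_j$.

Put $D=n^{r+2}$. Consider the products $P^{\mathbf m}=\prod_jP_j^{m_j}$ with $0\le m_j<D$. The exponent vectors have $2^{D^{r+2}}$ subsets. The sum of $P^{\mathbf m}$ over a subset has degree at most $(r+2)Dn$ and integer coefficients bounded by $D^{r+2}e^{(r+2)Dn}$. There are at most $\exp(C_r(Dn)^{r+1})$ such polynomials, which is fewer than $2^{D^{r+2}}$ for large $n$. So two subsets have the same sum. This gives a nonempty identity $\sum\pm P^{\mathbf m}=0$ with distinct exponent vectors.

For $\mathbf m\ne\mathbf m'$, the last coordinate at which they differ dominates, and $|\sum_j(m_j-m'_j)x_j|\ge1$. So, at $\theta$, the moduli of the terms differ pairwise by a factor at least $e$. Since $\sum_{j\ge1}e^{-j}<1$, the largest term exceeds all the others combined. This contradicts the identity. ∎

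### 4. Proof of Theorem 2

Let $I_h=\{t:h\le\mathcal C(t)\le e^h\}$ and $n=\lceil11h\rceil$. The set $I_h$ is an interval, and $t\ge ch$ on it. For large $h$, Lemma 3 gives $cn\le\tau(t)\le Ce^h$ on $I_h$. So Lemma 4 applies to every factor. With Eq. (D1) it gives, uniformly in $h$ and $t\in I_h$,
$$\frac n{\mathcal C(t)}\asymp\min_if_i(t),\qquad f_i(t)\ge ce^{-h}.\tag{D4}$$

Let $\mathcal E$ be the event $|w_{2n}\cdots w_1|\le Cn$. By the exponential tails, we can choose $C$ so that $\Pr(\mathcal E^c)\le e^{-n}$. This is negligible beside $e^{-h}$. So in Eq. (D4) we may replace $f_i(t)$ by $\mathbb E[\min(1,Z_i/t);\mathcal E]$.

Each $M_w^{(i)}$ is the product of the matrices $e^{-\kappa}\wedge^2T^x$ along $w$, multiplied on both sides by fixed matrices. Let $\theta\in\mathbb R^r$ list the entries of all these matrices. On $\mathcal E$, the entry of $M^{(i)}_{w_{2n}\cdots w_1}$ of largest modulus is $P(\theta)$ for an integer polynomial $P$ of degree $O(n)$ and coefficient sum $e^{O(n)}$. Moreover,
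$$1\le Z_i\le\log(1/|P(\theta)|)\le Z_i+C.$$
By Lemma 5, all values taken by the $Z_i$ on $\mathcal E$ lie in $r+1$ intervals, each with endpoint ratio at most $h^C$. Their intersections with $I_h$ are the corners.

On each of the at most $r+2$ remaining intervals, $t$ crosses no value of any $Z_i$. So there
$$\mathbb E[\min(1,Z_i/t);\mathcal E]=a_i/t+b_i$$
with constants $a_i,b_i\ge0$. Hence
$$\frac n{\mathcal C(t)}\asymp\min_i\max(a_i/t,\;b_i).$$
Cut the interval at the at most $q^2$ points $a_i/b_j$. On each piece the right side equals a single $b_i$ or a single $a_i/t$. The piece is then a plateau or a ramp, respectively. ∎

### 5. Proof of Theorem 1

We use two theorems of Hardy [9]. Every logarithmico-exponential function is eventually continuous and monotone. If it tends to infinity, it eventually exceeds some $\log_jt$.

Suppose $\phi$ is unbounded and not of order $t$. Since $\mathcal C(t)=O(t)$, both $\phi$ and $t/\phi$ then increase to infinity. Choose $j\ge2$ with $t/\phi\ge\log_{j-1}t$ for large $t$, and put $\psi=\log_j\phi$. Then $t/(\phi\psi)$ tends to infinity, so it too is eventually increasing.

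On each interval of Theorem 2, $\psi$ varies by a bounded factor:

- On a plateau, $\phi$ varies by a bounded factor, hence so does $\psi$.
- On a ramp, $t/\phi$ varies by a bounded factor. It is the product of the increasing functions $\psi$ and $t/(\phi\psi)$.
- On a corner, $\phi$ varies by a factor at most $h^K$, because $t/\phi$ increases. Since $\phi\ge ch$, $\log\phi$ varies by a bounded factor, hence so does $\psi$.

So $\psi$ varies over $I_h$ by a factor bounded independently of $h$. But $\phi$ takes both values $Ch$ and $e^h/C$ on $I_h$, and $\log_j(e^h/C)/\log_j(Ch)\to\infty$. This is a contradiction.

If $\mathcal C(t)=t^{\alpha+o(1)}$ with $0<\alpha<1$, use $\psi=\log t$ instead. It varies by a factor $1+o(1)$ on plateaus and ramps, and by a bounded factor on corners. Yet $I_h$ contains both $h^{2/\alpha}$ and $e^h$ for large $h$, again a contradiction. ∎

## Appendix E: Three-state examples

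We prove Theorem 4. Represent a mixed state by $z=\sum_gy_ge^{i\vartheta_g}$, a point of the unit disc. Direct calculation from Eq. (2) gives:

| Symbol | Probability | New state |
|---|---|---|
| $\mathsf a$ | $1/4$ | $e^{i\alpha}z/4$ |
| $\mathsf b$ | $1/4$ | $e^{i\beta}z/4$ |
| $\pm$ | $(4\pm\operatorname{Re}z)/16$ | $1/(2\operatorname{Re}z\pm8)$ |

All four maps are contractions of the disc. Each symbol has conditional probability between $3/16$ and $5/16$.

Both examples use integers $k_1=8$ and $k_{i+1}\ge2k_i$. Put $n_i=2^{k_i-1}$. Each of $\alpha/\pi$ and $\beta/\pi$ will be an infinite subseries of $\sum_i2^{-k_i}$. For integers $m,n\ge0$, not both zero, $2^{k_i}(m\alpha+n\beta)/\pi$ is then an integer plus a positive quantity tending to zero. So $(m\alpha+n\beta)/\pi$ is irrational. In particular, $\sin\alpha\ne0$, and $\cos(m\alpha+n\beta)\ne0$ for all $m,n\ge0$.

The probabilities of the words $+$ and $\mathsf a+$ determine $\operatorname{Re}z$ and $\operatorname{Re}(e^{i\alpha}z)$, hence $z$. So mixed states and causal states coincide.

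*Infinite statistical complexity.* Suppose we know the current state, and the last $L$ symbols up to the values of the signs. Undoing the final rotations gives the state just after the last sign. That state is real, and its sign is the symbol. Inverting the sign's map gives the real part of the preceding state. This equals $4^{-m-n}\cos(m\alpha+n\beta)z'$, where $z'$ is the real state just after the previous sign and $m,n$ count the intervening letters. So we recover $z'$ and, by repetition, all the signs.

Each state is therefore compatible with at most one choice of signs per pattern. Its probability is at most $(\frac14+\frac14+\frac5{16})^L$, which tends to zero. So there are no atoms and $C_\mu=\infty$. By Theorem 3, $\mathcal C(t)\to\infty$.

*Part (a).* Take $k_{i+1}=2^{n_i}$ and $\alpha=\beta=\pi\sum_i2^{-k_i}$. Put $x_n=\log(1/|\cos n\alpha|)$.

For $n<n_{i+1}$, the number $n\sum_{j\le i+1}2^{-k_j}$ is at distance at least $2^{-k_{i+1}}$ from $\frac12+\mathbb Z$. The remaining terms contribute at most half that distance. For $n=n_i$, the distance from $n\alpha/\pi$ to $\frac12+\mathbb Z$ is at most $2^{k_i-k_{i+1}}$. Hence
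$$x_n\le Ck_{i+1}\quad(n<n_{i+1}),\qquad x_{n_i}\ge c\,k_{i+1}.\tag{E1}$$

Since there are no atoms, the least rank in Lemma 2 is at least $2$, which is the rank of $T^+$. So we may take $u=+$ and $V=W=\{\operatorname{Im}z=0\}$.

Every block $w_j$ with $j\ge1$ is then a concatenation of *runs*, each made of $n\ge0$ letters followed by a sign. A run acts on $V$ with determinant of modulus $64^{-n}|\cos n\alpha|/512$. Since $\dim V=2$, depth is additive, and a run has depth $\lambda_n$ comparable to $1+n+x_n$. Wald's identity for the truncated depths gives
$$\tau(t)\asymp\frac t{\mathbb E\min(t,\ell(w_1))}.$$

Runs with $n$ letters occur with frequency $2^{-n-2}$. By the ergodic theorem, $w_1$ contains on average $2^{-n-2}\,\mathbb E|w_1|$ of them. Equation (E1) and $2^{-n_i}=1/k_{i+1}$ give
$$\mathbb E\min(t,\ell(w_1))\le C\sum_n2^{-n}\min(t,\lambda_n)\le C+C\sum_i\min(1,t/k_{i+1})\le C\log^*t.$$

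For the reverse bound, keep only runs with $\lambda_n\le\sqrt t$. Their total depth is at most $\sqrt t\,|w_1|$, and so at most $t$ when $|w_1|\le\sqrt t$. Therefore
$$\mathbb E\min(t,\ell(w_1))\ge c\sum_{n:\,\lambda_n\le\sqrt t}2^{-n}\lambda_n-\sqrt t\;\mathbb E\big[|w_1|;\,|w_1|>\sqrt t\,\big].$$
The last term tends to zero. Each $n=n_i$ with $Ck_{i+1}\le\sqrt t$ contributes at least a constant to the sum, and the number of these has order $\log^*t$. Lemma 3 now gives $\mathcal C(t)\asymp H_t\asymp t/\log^*t$.

*Part (b).* Replace $\phi$ by $\min(\phi,\sqrt t)$. Lemma 1 will then give zero information dimension. Define
$$F_i=\big[1+(n_i+2)(16/3)^{n_i+2}\big]\log5.$$
Choose $k_{i+1}\ge2k_i$ recursively so that $\phi(k_{i+1}/2)\ge F_i$. Put
$$\alpha=\pi\sum_{i\text{ odd}}2^{-k_i},\qquad\beta=\pi\sum_{i\text{ even}}2^{-k_i}.$$

Let $u_i$ be the word ${+}\,\mathsf a^{n_i}{+}$ for odd $i$, and ${+}\,\mathsf b^{n_i}{+}$ for even $i$. Its rotation angle has cosine of modulus at most $\pi2^{k_i-k_{i+2}}$. By the table, $u_i$ sends every state to within $2^{-k_{i+2}}$ of $1/8$.

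Let $R_i$ be the word observed since the last occurrence of $u_i$. Whatever came before it, a window of length $n_i+2$ reads $u_i$ with probability at least $(3/16)^{n_i+2}$. So $\mathbb E|R_i|\le(n_i+2)(16/3)^{n_i+2}$. Gibbs' inequality against the weights $5^{-|w|-1}$ gives $H[R_i]\le F_i$.

Since the maps contract, $R_i$ confines the current state to a disc of radius $2^{-k_{i+2}}$. Each coordinate $y_g=\frac13[1+2\operatorname{Re}(ze^{-i\vartheta_g})]$ then lies in an interval of length $\frac43\,2^{-k_{i+2}}$. Equation (A2) gives
$$d(R_i)\le4\cdot2^{-k_{i+2}}\le e^{-k_{i+2}/2}.$$
So for $k_{i+1}/2\le t\le k_{i+2}/2$,
$$\mathcal C(t)\le F_i\le\phi(k_{i+1}/2)\le\phi(t).$$
These intervals cover all large $t$. ∎
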